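\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Critical Points of Linear Neural Networks:\\ A Short Proof of the Analytical Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear networks are among the few models in deep learning whose critical points can all be written down. Zhou and Liang gave necessary and sufficient analytical forms for these points under the square loss, for arbitrary data and arbitrary widths. We give a shorter proof of their theorem, in which no matrix equation is solved. A one-line identity shows that the output layer spans an invariant subspace of a data covariance matrix. The formula for the input layer then holds with that layer itself as the free parameter. For the converse, a second identity is multiplied once on the left and once on the right. The same lines prove the characterization at every depth. We also recover the accompanying landscape theorems from the sign of one $2\times2$ determinant.
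\end{abstract}

\section{Introduction}

Training a neural network means minimizing a nonconvex loss, and a gradient method can stall near any critical point of that loss. Linear networks are the standard setting in which to study this difficulty. They keep the nonconvexity that comes from multiplying layers, and they can still be analyzed exactly.

\citet{BH} found the critical points of a linear network with one hidden layer, under nondegeneracy conditions on the data. \citet{ZL} removed all conditions on the data and the widths. Their main theorem, Theorem~\ref{thm:main} below, expresses every critical point through three matrix parameters subject to one constraint. Their results on deep networks, on the landscape and on ReLU networks are extensions or applications of it.

The proofs of such forms that we know proceed by elimination. They solve one gradient equation for the input layer and substitute the solution into the other, in order to learn something about the output layer. Most of the labor lies in this step when the data or the weights are rank deficient. This paper shows that the step can be left out.

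\subsection*{Our Contribution}

Our Theorems 1--4 are numbered as in \citet{ZL}. The contribution lies in the proofs, which use only the spectral theorem and elementary matrix algebra.

1) For one hidden layer, we prove the full necessary and sufficient characterization. Let $A_2$ be the output layer, $W$ the output of the network and $\Sigma$ the covariance matrix defined in Section~\ref{sec:shallow}. At a critical point,
\[
\Sigma A_2=WW^\top A_2 .
\]
This identity takes one line to derive and replaces the elimination. Singular data, repeated eigenvalues and rank-deficient weights need no separate treatment.

2) For deep networks, we obtain the characterization by applying the same lines to each layer.

3) For the landscape, one determinant replaces the separate constructions of descent and ascent directions at a saddle point.

\subsection*{Related Work}

\textbf{Analytical forms of critical points}: The idea that the output layer spans an invariant subspace is due to \citet{BH}. To reach it for general data, \citet{ZL} vectorize a normal equation and solve it with the pseudoinverse of a Kronecker product. They substitute the solution to obtain a commutation relation, and then block-diagonalize a projector. Their constraint comes from expanding both sides of the remaining gradient equation.

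The shortest earlier argument that we know is in \citet[Theorem 3.1, steps (i)--(iii)]{VLR}, and it treats matrix factorization, where the input is the identity. It changes the hidden basis to normalize the output layer, using the fact that such changes preserve criticality. It then splits the input layer into two blocks, solves for one block, substitutes, and changes basis again. Our proof shares with both arguments the choice of an eigenbasis in the invariant subspace. It reaches that subspace without normalizing, splitting or solving, and it does so for arbitrary input. Identities like ours are familiar in symmetric factorization, where stationarity of $\|FF^\top-M\|_F^2$ reads $MF=FF^\top F$.

\textbf{Critical points of the end-to-end map}: \citet{HS} determined the critical points of the distance to a given matrix among matrices of fixed rank, and \citet{TKB} related such points to linear networks. \citet{LLT} describe the product of the layers at a critical point by orthogonal projectors. The product alone does not determine whether given weights are critical. \citet{AMG} parameterize sets of weights that contain, or are contained in, the critical set, assuming full-rank data and distinct eigenvalues.

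\textbf{Properties of critical points}: With one hidden layer, negative curvature at nonoptimal critical points was shown by \citet{K} under conditions on the data, by \citet{NR} at rank-deficient points, and by \citet{ZSEW} for input of full row rank. Building on \citet{LB}, \citet{Z} reduced the absence of spurious local minima at any depth to the case of one hidden layer.

\textbf{Notation:} We write $\col(M)$, $\ker(M)$ and $M^\dagger$ for the range, kernel and pseudoinverse of $M$. The orthogonal projector onto a subspace $S$ is $\Pc_S$, and $e_t$ is the $t$-th coordinate vector. We use the standard facts
\[
XX^\dagger X=X,\qquad X^\dagger X=\Pc_{\col(X^\top)},\qquad X^\dagger=X^\top(XX^\top)^\dagger .
\]
A saddle point is a critical point that is neither a local minimum nor a local maximum.

\section{Linear Networks with One Hidden Layer}\label{sec:shallow}

Fix any data $X\in\RR^{d_0\times m}$ and $Y\in\RR^{d_2\times m}$. For weights $A_1\in\RR^{d_1\times d_0}$ and $A_2\in\RR^{d_2\times d_1}$, the loss is
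\[
\Lc(A_1,A_2):=\tfrac12\|A_2A_1X-Y\|_F^2 .
\]
The matrix $\Sigma:=YX^\dagger XY^\top$ is symmetric and positive semidefinite. Fix an orthogonal $U$ with
\[
U^\top\Sigma U=\diag(\sigma_1I_{m_1},\ldots,\sigma_rI_{m_r},0_{\bar m}),\qquad \sigma_1>\cdots>\sigma_r>0 .
\]
By a \emph{block matrix} for $\Sigma$ we mean a matrix
\[
V=[\diag(V_1,\ldots,V_r,\overline V),\,0]\in\RR^{d_2\times d_1}
\]
in which $V_i\in\RR^{m_i\times p_i}$ and $\overline V\in\RR^{\bar m\times\bar p}$ have orthonormal columns. Here $0\le p_i\le m_i$ and $0\le\bar p\le\bar m$, and the final zero block may be absent. The eigenspaces of $U^\top\Sigma U$ are the coordinate blocks, so this definition says exactly the following:
\begin{quote}
$(*)$ The columns of $UV$ are orthonormal eigenvectors of $\Sigma$, in nonincreasing order of eigenvalue, followed by zero columns.
\end{quote}

\begin{thm}[Characterization of critical points; \citealp{ZL}]\label{thm:main}
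A pair $(A_1,A_2)$ is a critical point of $\Lc$ if and only if there are a matrix $L_1\in\RR^{d_1\times d_0}$, a block matrix $V$ and an invertible $C\in\RR^{d_1\times d_1}$ such that
\begin{gather}
A_1=C^{-1}V^\top U^\top YX^\dagger+L_1-C^{-1}V^\top VCL_1XX^\dagger,\label{eq:A1}\\
A_2=UVC,\label{eq:A2}\\
\Pc_{\col(UV)^\perp}\,YX^\top L_1^\top C^\top\,\Pc_{\ker(V)}=0.\label{eq:side}
\end{gather}
In this case $\sum_i p_i+\bar p=\rank(A_2)$.
\end{thm}

There is a simple reason why \eqref{eq:A1} does not have to be derived. Given \eqref{eq:A2}, its right side equals
\[
L_1-(C^\top C)^{-1}\,\nabla_{A_1}\Lc(L_1,A_2)\,(XX^\top)^\dagger ,
\]
which is a preconditioned gradient step from $L_1$. Such a step does not move a critical point, so we may take $L_1=A_1$. With this choice, \eqref{eq:side} is immediate from $\nabla_{A_2}\Lc=0$. In particular, the pseudoinverse of $A_2$ is never needed.\footnote{The proof in the October 2017 version of \citet{ZL} uses $A_2^\dagger=C^{-1}V^\top U^\top$. This can fail when $V$ has zero columns, for instance for $U=1$, $V=(1,0)$ and $C=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The theorem itself is unaffected.}

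The numbers $p_i$ record which eigenvalues a critical point uses, and they determine its loss. Let $s$ be the sum of the $\min\{d_1,d_2\}$ largest eigenvalues of $\Sigma$, counted with multiplicity.

\begin{proposition}[Critical values and global minimizers]\label{prop:value}
At a critical point, $2\Lc=\|Y\|_F^2-\sum_i p_i\sigma_i$. The point is a global minimizer if and only if $\sum_i p_i\sigma_i=s$.
\end{proposition}

At any other critical point, some column of $UV$ can be improved, either because it is zero or because a larger eigenvalue is unused. The next statement treats both situations at once.

\begin{proposition}[Curvature in a plane]\label{prop:plane}
Suppose that \eqref{eq:A1} and \eqref{eq:A2} hold. Let $q=UVe_t$, let $u\perp\col(A_2)$ be a unit vector, and put $\lambda=q^\top\Sigma q$ and $\mu=u^\top\Sigma u$. Then the Hessian at the origin of
\[
f(\alpha,\beta):=\Lc\big(A_1+\beta\,C^{-1}e_tu^\top YX^\dagger,\ A_2+\alpha\,ue_t^\top C\big)
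\]
has determinant $\mu(\lambda-\mu)$. In particular, it is indefinite if $\mu>\lambda$.
\end{proposition}

These rank-one directions are not new. \citet{ZL} use them when $q=0$, and \citet{VLR} use directions of this kind to compute Hessian eigenvalues when $X=I$. Computing only the determinant avoids both the eigenvalues and any tuning of $\alpha$ against $\beta$.

\begin{thm}[Landscape of $\Lc$]\label{thm:land}
The Hessian of $\Lc$ is indefinite at every critical point that is not a global minimizer. Hence all local minima are global, and all other critical points are saddle points.
\end{thm}

\citet{ZL} state the saddle point conclusion for $A_2A_1X\ne0$. Our proof does not need this restriction.

\section{Deep Linear Networks}

Let $\ell\ge2$, $A_k\in\RR^{d_k\times d_{k-1}}$ and $Y\in\RR^{d_\ell\times m}$. Write $A_{(i,j)}:=A_iA_{i-1}\cdots A_j$ and
\[
\Lc_D:=\tfrac12\|A_{(\ell,1)}X-Y\|_F^2 .
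\]
Put $X_0:=X$ and $X_k:=A_{(k,1)}X$. Let $U_k$ diagonalize $\Sigma_k:=YX_k^\dagger X_kY^\top$ as in Section~\ref{sec:shallow}. We write $\sigma_i(k)$, $m_i(k)$ and $p_i(k)$ for the corresponding eigenvalues, multiplicities and block widths.

\begin{thm}[Characterization of critical points; \citealp{ZL}]\label{thm:deep}
A tuple $(A_1,\ldots,A_\ell)$ is a critical point of $\Lc_D$ if and only if, for each $k=0,\ldots,\ell-2$, there are a matrix $L_{k+1}\in\RR^{d_{k+1}\times d_k}$, a block matrix $V_k\in\RR^{d_\ell\times d_{k+1}}$ for $\Sigma_k$ and an invertible $C_k\in\RR^{d_{k+1}\times d_{k+1}}$ such that
\begin{gather}
A_{k+1}=C_k^{-1}V_k^\top U_k^\top YX_k^\dagger+L_{k+1}-C_k^{-1}V_k^\top V_kC_kL_{k+1}X_kX_k^\dagger,\label{eq:D1}\\
A_{(\ell,k+2)}=U_kV_kC_k,\label{eq:D2}\\
\Pc_{\col(A_{(\ell,k+2)})^\perp}\,YX_{\ell-1}^\top=0.\label{eq:D3}
\end{gather}
If \eqref{eq:D1} and \eqref{eq:D2} hold for all $k$, it is enough to require \eqref{eq:D3} for any one $k$.
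\end{thm}

\citet{ZL} read \eqref{eq:D1} and \eqref{eq:D2} as a recursion, and therefore add the consistency conditions $A_{(\ell,k)}=A_{(\ell,k+1)}A_k$. These are built into our statement, because $A_{(\ell,k)}$ denotes the actual product. The number of nonzero columns of $V_k$ is $\rank(A_{(\ell,k+2)})$, by \eqref{eq:D2}. In our indexing they list \eqref{eq:D3} for $k\ge1$, which is equivalent when $\ell\ge3$. When $\ell=2$ the condition for $k=0$ is needed, as $X=Y=A_1=1$, $A_2=0$ shows.

Proposition~\ref{prop:plane} also carries over to deep networks. Items 1 and 2 below cover the points that \citet{ZL} call deep-non-optimal-order and deep-optimal-order, respectively.

\begin{thm}[Landscape of $\Lc_D$]\label{thm:deepland}
The following hold.
\begin{enumerate}
\item Suppose that a critical point has $p_i(k)<m_i(k)$ and $p_j(k)>0$ for some $k$ and some $i<j$. Then the loss can be lowered by arbitrarily small changes of $A_{k+1}$ and $A_\ell$ that preserve $\rank(A_\ell)$.
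\item Suppose that a critical point has $\rank(A_\ell)<d_{\ell-1}$, and that $(A_{\ell-1},A_\ell)$ is not a global minimizer when the other layers are held fixed. Then the loss can be lowered by arbitrarily small changes of these two layers that raise $\rank(A_\ell)$ by one.
\item At any point with $A_{(\ell,1)}X\ne0$, the loss can be raised by arbitrarily small changes of $A_\ell$.
\end{enumerate}
The critical points in items 1 and 2 are saddle points.
\end{thm}

\section*{Conclusion}

The analytical forms of the critical points of a linear network can be established without solving the gradient equations. Those equations show directly that the output layer spans an invariant subspace, and the input layer then serves as its own parameter. The argument makes no assumption on ranks or spectra, so it applies unchanged to each layer of a deep network. The ReLU results of \citet{ZL}, which we have not revisited, apply Theorem~\ref{thm:main} to submatrices of the data and can rest on this proof as well.

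\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section*{Proof of Theorem~\ref{thm:main}}

Write $W=A_2A_1X$ and $R=Y-W$, so that
\[
\nabla_{A_1}\Lc=-A_2^\top RX^\top,\qquad \nabla_{A_2}\Lc=-RX^\top A_1^\top .
\]

\paragraph{Necessity.} At a critical point,
\begin{equation}\label{eq:weak}
A_2^\top RX^\top=0\qquad\text{and}\qquad RW^\top=0 .
\end{equation}
Using in turn the first equation, the identity $X^\dagger XW^\top=W^\top$ and the second equation, we get
\[
\Sigma A_2=YX^\dagger XY^\top A_2=YX^\dagger XW^\top A_2=YW^\top A_2=WW^\top A_2 .
\]
Since $\col(W)\subseteq\col(A_2)$, the symmetric matrix $\Sigma$ maps $\col(A_2)$ into itself. So this space has an orthonormal basis of eigenvectors of $\Sigma$. By $(*)$, ordering the basis and padding it with zero columns gives a matrix $Q=UV$, where $V$ is a block matrix. As $A_2$ and $Q$ have the same size and the same range, $A_2=QC$ for an invertible $C$. This is \eqref{eq:A2}, which also gives the rank formula.

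Take $L_1=A_1$. The right side of \eqref{eq:A1} is then $A_1+C^{-1}Q^\top RX^\dagger$. This equals $A_1$, because $Q^\top RX^\top=0$ by \eqref{eq:weak} and $X^\dagger=X^\top(XX^\top)^\dagger$. Finally, $\nabla_{A_2}\Lc=0$ says that $YX^\top L_1^\top=WX^\top A_1^\top$. The columns of this matrix lie in $\col(Q)$, so \eqref{eq:side} holds.

\paragraph{Sufficiency.} Put $Q=UV$, $N=I-QQ^\top=\Pc_{\col(Q)^\perp}$ and $K=I-V^\top V=\Pc_{\ker(V)}$. By \eqref{eq:A1},
\begin{equation}\label{eq:hidden}
CA_1X=Q^\top YX^\dagger X+KCL_1X .
\end{equation}
Multiply \eqref{eq:hidden} on the left by $Q$. Since $QC=A_2$ and $QK=0$, we get
\begin{equation}\label{eq:out}
W=QQ^\top YX^\dagger X,\qquad\text{and hence}\qquad RX^\top=NYX^\top .
\end{equation}
As $A_2^\top N=0$, it follows that $\nabla_{A_1}\Lc=0$. Now multiply \eqref{eq:hidden} on the right by $Y^\top N$. By \eqref{eq:out},
\[
CA_1XR^\top=Q^\top\Sigma N+KCL_1XY^\top N .
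\]
The first term vanishes because each column of $\Sigma Q$ is a multiple of a column of $Q$. The second vanishes by the transpose of \eqref{eq:side}. Since $C$ is invertible, $\nabla_{A_2}\Lc=0$. \qed

\section*{Proof of Proposition~\ref{prop:value}}

This is the usual argument for the Eckart--Young bound. For an orthogonal projector $P$, the map $M\mapsto PMX^\dagger X$ is an orthogonal projection for the Frobenius inner product. So every $M$ in its range satisfies
\[
\|Y-M\|_F^2\ \ge\ \|Y\|_F^2-\|PYX^\dagger X\|_F^2\ =\ \|Y\|_F^2-\Tr(P\Sigma),
\]
with equality at $M=PYX^\dagger X$. By \eqref{eq:out}, the output at a critical point gives equality for $P=QQ^\top$, and then $\Tr(P\Sigma)=\sum_ip_i\sigma_i$.

For arbitrary weights, the inequality applies to $M=A_2A_1X$ and $P=\Pc_{\col(A_2)}$. The diagonal entries of $U^\top PU$ lie in $[0,1]$ and sum to at most $\min\{d_1,d_2\}$, so $\Tr(P\Sigma)\le s$. Thus $2\Lc\ge\|Y\|_F^2-s$ everywhere. The bound is attained at the critical point with $C=I$, $L_1=0$ and the leading $\min\{d_1,d_2\}$ eigenvectors in $Q$. \qed

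\section*{Proof of Proposition~\ref{prop:plane}}

Put $h^\top=e_t^\top CA_1X$ and $v^\top=u^\top YX^\dagger X$. The perturbed output is
\[
W+\alpha\,uh^\top+\beta\,qv^\top+\alpha\beta\,uv^\top .
\]
We have $u^\top q=0$ and $u^\top W=0$, so $u^\top Rv=\|v\|^2=\mu$. The terms of degree two in $f$ are therefore
\[
\tfrac12\alpha^2\|h\|^2+\tfrac12\beta^2\mu\|q\|^2-\alpha\beta\mu ,
\]
and the Hessian has determinant $\mu(\|q\|^2\|h\|^2-\mu)$. It remains to check that $\|q\|^2\|h\|^2=\lambda$. If $q=0$, both sides vanish. Otherwise $\|q\|=1$ and $e_t^\top K=0$, so \eqref{eq:hidden} gives $h^\top=q^\top YX^\dagger X$ and $\|h\|^2=\lambda$. \qed

\section*{Proof of Theorem~\ref{thm:land}}

Take a critical point that is not a global minimizer. Let $q$ be a column of $Q$, possibly zero, with the least value of $\lambda=q^\top\Sigma q$. Extend the nonzero columns of $Q$ to an orthonormal eigenbasis of $\Sigma$.

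Suppose that no added vector has eigenvalue above $\lambda$. If $Q$ has no zero column, it then carries the $d_1$ largest eigenvalues. If it has one, then $\lambda=0$ and $Q$ carries all the positive eigenvalues. In both cases $\sum_ip_i\sigma_i=s$, contrary to Proposition~\ref{prop:value}. So some added vector $u$ has eigenvalue $\mu>\lambda$, and the Hessian is indefinite by Proposition~\ref{prop:plane}. \qed

\section*{Proof of Theorem~\ref{thm:deep}}

Write $W=A_{(\ell,1)}X$, $R=Y-W$ and $B_k=A_{(\ell,k+2)}$. For $0\le k\le\ell-2$ we have $W=B_kA_{k+1}X_k$ and
\[
\nabla_{A_{k+1}}\Lc_D=-B_k^\top RX_k^\top,\qquad \nabla_{A_\ell}\Lc_D=-RX_{\ell-1}^\top .
\]
We apply the proof of Theorem~\ref{thm:main} with $(A_{k+1},B_k,X_k)$ in place of $(A_1,A_2,X)$.

At a critical point, $B_k^\top RX_k^\top=0$ and $RW^\top=RX_{\ell-1}^\top A_\ell^\top=0$. These are the equations \eqref{eq:weak}, and nothing else was used to obtain \eqref{eq:A1} and \eqref{eq:A2}. So \eqref{eq:D1} and \eqref{eq:D2} hold. Also $YX_{\ell-1}^\top=WX_{\ell-1}^\top$ has its columns in $\col(B_k)$, which is \eqref{eq:D3}.

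Conversely, \eqref{eq:out} used only \eqref{eq:A1} and \eqref{eq:A2}. So \eqref{eq:D1} and \eqref{eq:D2} give
\[
RX_k^\top=\Pc_{\col(B_k)^\perp}YX_k^\top .
\]
Multiplying on the left by $B_k^\top$ shows that $\nabla_{A_{k+1}}\Lc_D=0$. Multiplying on the right by $A_{(\ell-1,k+1)}^\top$ shows that the left side of \eqref{eq:D3} equals $-\nabla_{A_\ell}\Lc_D$, for every $k$. So \eqref{eq:D3} for any one $k$ makes the last gradient vanish. \qed

\section*{Proof of Theorem~\ref{thm:deepland}}

For item 1, let $q=U_kV_ke_t$ be a nonzero column with eigenvalue $\sigma_j(k)$. Since $p_i(k)<m_i(k)$, there is a unit eigenvector $u\perp\col(B_k)$ with the larger eigenvalue $\sigma_i(k)$. Apply Proposition~\ref{prop:plane} to $(A_{k+1},B_k,X_k)$. As $e_t^\top C_k=q^\top B_k$, the perturbed $B_k$ is $(I+\alpha uq^\top)B_k$. We realize it by replacing $A_\ell$ with $(I+\alpha uq^\top)A_\ell$, which has the same rank because $q^\top u=0$.

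For item 2, $(A_{\ell-1},A_\ell)$ is a nonoptimal critical point of the shallow loss with input $X_{\ell-2}$. Write $A_\ell=QC$ as in Theorem~\ref{thm:main}. The proof of Theorem~\ref{thm:land} supplies a unit vector $u\perp\col(Q)$ with $\mu>0$. The rank assumption supplies a zero column $q=Qe_t$. Apply Proposition~\ref{prop:plane} to this pair. For $\alpha\ne0$, the perturbed last layer $(Q+\alpha ue_t^\top)C$ has rank $\rank(A_\ell)+1$. For $\alpha=0$ the loss is unchanged, so every decrease has $\alpha\neq0$.

In both items, $\Lc_D$ restricted to a plane has zero gradient and an indefinite Hessian at the given point. It therefore takes both smaller and larger values arbitrarily nearby in that plane.

For item 3, replacing $A_\ell$ by $cA_\ell$ gives the loss $\tfrac12\|cW-Y\|_F^2$. This is strictly convex in $c$ when $W\neq0$, so it has no local maximum at $c=1$. \qed

\end{document}
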